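\documentclass[onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,bm,algorithm}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb E}
\allowdisplaybreaks

\begin{document}
\title{Online generalized Nash equilibrium learning in multi-cluster games with lost or noisy feedback: The optimal rate is subpolynomial}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how well the variational generalized Nash equilibrium of an online multi-cluster game with time-varying coupled constraints can be tracked when no round is observed exactly by all agents. Let $T$ be the horizon, let $\Phi$ bound the path length of the equilibrium, and put $H=T/(1+\Phi)$. If each round reaches only $k$ random agents of each cluster and some cluster is large, the minimax regret is $T\exp(-\Theta(\min\{k,\sqrt{\log H}\}))$, up to a factor polynomial in $k$. If feedback is lost independently with a fixed probability, it is $T\exp(-\Theta(\sqrt{\log H}))$, up to a factor polynomial in the cluster size, until $H$ becomes exponential in that size. The latter rate also holds in a fixed network with Gaussian feedback noise. Thus the average regret can vanish although the total delay is quadratic in $T$, but it cannot vanish at a polynomial rate. The lower bounds concern regret alone and need only three clusters, fixed quadratic costs and two linear constraints. The upper bounds also control constraint violation without cancellation, and are attained by a distributed voting algorithm built on rational approximation of the sign function.
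\end{abstract}

\section{Introduction}

In a multi-cluster game, agents cooperate inside clusters, while the clusters compete for shared resources \cite{Zeng}. In the online version, costs and resource constraints change from round to round and are disclosed after the decisions are made. The agents then try to follow a moving generalized Nash equilibrium (GNE). A common way to limit the change is to bound only the path length of the equilibrium. Polynomial regret rates of this kind are reported in \cite{Lu} for fixed coupled constraints and in \cite{Meng} for time-varying ones. Bandit feedback and stochastic games are treated in \cite{MengBandit} and \cite{Du}.

Feedback in a network is rarely perfect. Liu, Wen, Fang, Huang and Chen \cite{Liu} introduce online multi-cluster games in which every agent has its own time-varying delay. They require each agent to miss a sublinear number of rounds, and they ask whether the average regret and violation can vanish when the total delay is quadratic in the horizon. This regime contains the simplest model of an unreliable network, in which a fixed fraction of the feedback never arrives in time.

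For fixed feasible sets, such imperfections are known to be mild. Exact feedback gives a tracking error controlled by the path length \cite{Hadiji}, and noisy gradients still give polynomial rates \cite{Duvocelle}. Polynomial rates also hold in distributed online optimization with unknown delays \cite{Qiu} or randomly absent agents \cite{Achddou}. The closest negative result is due to Aggarwal \cite{Aggarwal}, who considers one learner, a fixed comparator and constraint values with Gaussian noise. By moment matching, he shows that regret or hard violation must be $\Omega(T(\log\log T/\log T)^2)$. That bound comes without a matching algorithm, and the obstruction disappears if violations may cancel over time. It also does not transfer to the tracking problem, where the comparator must be an equilibrium of every round. Indeed, the rate found below is smaller than $T/\log^aT$ for every $a$.

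This paper identifies the optimal rate of GNE tracking under lost or noisy feedback. The difficulty is that games with a common equilibrium can have an average whose equilibrium lies elsewhere, so averaging the available feedback fails. The equilibrium can instead be encoded in high-order correlations between data of the \emph{same} round.

There are three contributions. First, a distributed algorithm is given whose regret and violation are at most $CT\exp(-c\sqrt{\log H})$ under any fixed loss probability, with constants independent of the cluster sizes. This answers the question of \cite{Liu} positively for independent, identically distributed delays. Second, lower bounds of the same form are proved for all algorithms, including centralized ones that may violate the constraints freely. With $m$ coupled constraints, average regret $\varepsilon$ takes about $m\log(1/\varepsilon)$ agents observing each round and about $\exp(m\log^2(1/\varepsilon))$ rounds per unit of path length. Here the number of agents and the exponent are tight up to a factor $\mathcal O(\log m)$. Third, the rate $T\exp(-\Theta(\sqrt{\log H}))$ is shown to be minimax for a fixed network with Gaussian noise. To the best of our knowledge, neither side of these bounds was known for online games.

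Several tools are borrowed. The voting polynomial follows Newman \cite{Newman} and Beigel, Reingold and Spielman \cite{BRS}; see also \cite{KS}. The logarithmic degree bound for an intersection of two halfspaces is due to Sherstov \cite{Sherstov1}. A continuous version for $m$ halfspaces is proved here from Newman's integral estimate and a substitution in the style of \cite{MP}. The exact sharing scheme adapts the modular construction of \cite{Sherstov2}, and the link between polynomial degree and secret sharing appears in \cite{BIVW}. Moment matching and unbiased estimation of polynomials \cite{LNS}, as well as selection by pairwise tests \cite{Birge}, are classical in statistics. What is new is that equilibrium tracking reduces in both directions to the sign representation of halfspace intersections.

Section \ref{s2} states the model, Section \ref{s3} develops the algorithm, and Section \ref{s4} gives the bounds. Section \ref{s5} works out a small example and Section \ref{s6} concludes. The longer proofs are in the Appendix.

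\textbf{Notation}. Write $[N]=\{1,\dots,N\}$. The symbols $\|\cdot\|$ and $\|\cdot\|_\infty$ denote the Euclidean and maximum norms, $col(\cdot)$ stacks vectors, and $\bm 1$ is the all-ones vector. Vector inequalities and the positive part $[\cdot]_+$ act entrywise, and $\max z$ is the largest entry of $z$. The derivative in the $i$th coordinate is $\partial_i$. Logarithms are natural, and TV means total variation distance. The positive constants $c$ and $C$ may change between occurrences.

\section{Problem Formulation}\label{s2}

There are $N$ clusters, and cluster $i$ has $n_i$ agents. In round $t\in[T]$, agent $j$ of cluster $i$ chooses $x_{ij,t}\in[0,1]$. The members of a cluster must agree, so an admissible profile is a point $y\in\Omega=[0,1]^N$. The agent has a cost $f_j^{i,t}:\Omega\to\mathbb R$ and a constraint function $g_j^{i,t}:[0,1]\to\mathbb R^m$. Cluster $i$ faces the problem
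\begin{equation}\label{game}
\min_{y_i\in[0,1]} f^{i,t}(y)\triangleq\frac1{n_i}\sum_{j=1}^{n_i}f_j^{i,t}(y)
\quad\text{s.t.}\quad
g^t(y)\triangleq\sum_{l=1}^N\frac1{n_l}\sum_{j=1}^{n_l}g_j^{l,t}(y_l)\le 0 .
\end{equation}
This is the game of \cite{Liu}, with local functions divided by the cluster size so that networks of different sizes can be compared. All functions are fixed before play starts. Let $F_t(y)=col(\partial_if^{i,t}(y))_{i\in[N]}$.

\begin{definition}
\rm\textbf{(vGNE)} A point $y_t^*\in\Omega$ with $g^t(y_t^*)\le0$ is a variational GNE of round $t$ if $F_t(y_t^*)^\top(y-y_t^*)\ge0$ for all $y\in\Omega$ with $g^t(y)\le0$.
\end{definition}

\begin{assumption}\label{a1}
\rm\textbf{(Convexity and boundedness)} Each $f_j^{i,t}$ is convex in $y_i$, and $\partial_if_j^{i,t}$ exists and is continuous on $\Omega$. The entries of $g_j^{i,t}$ are convex and differentiable. The quantities $|\partial_if_j^{i,t}|$, $\|g_j^{i,t}\|_\infty$ and $\|\nabla g_j^{i,t}\|_\infty$ are at most $G$.
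\end{assumption}

\begin{assumption}\label{a2}
\rm\textbf{(Monotonicity and strict feasibility)} There are $\sigma,\xi>0$ such that, in every round, $(F_t(y)-F_t(y'))^\top(y-y')\ge\sigma\|y-y'\|^2$ on $\Omega$, and $g^t(\hat y_t)\le-\xi\bm1$ for some $\hat y_t\in\Omega$.
\end{assumption}

\begin{assumption}\label{a3}
\rm\textbf{(Connectivity)} The agents exchange messages once per round over a connected undirected graph of diameter $\Delta$.
\end{assumption}

Assumptions \ref{a1} and \ref{a2} give a unique vGNE in each round. Performance is measured by the system-wise regret of \cite{Liu} and by the constraint violation:
\begin{align*}
\mathcal R(T)&=\sum_{t=1}^T\sum_{i=1}^N\frac1{n_i}\sum_{j=1}^{n_i}\Big(f_j^{i,t}(x_{ij,t},y^*_{-i,t})-f_j^{i,t}(y_t^*)\Big),\\
\mathcal{CV}(T)&=\sum_{t=1}^T\Big\|\Big[\sum_{i=1}^N\frac1{n_i}\sum_{j=1}^{n_i}g_j^{i,t}(x_{ij,t})\Big]_+\Big\|_\infty .
\end{align*}
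For $0\le\Phi\le T-1$, define
\[
H=\frac{T}{1+\Phi},\qquad
\mathcal M=\inf_{\text{algorithms}}\ \sup_{\text{games}}\ \max\{\E\mathcal R(T),\E\,\mathcal{CV}(T)\}.
\]
The supremum is over sequences that satisfy Assumptions \ref{a1} and \ref{a2} and have $\sum_{t<T}\|y_{t+1}^*-y_t^*\|\le\Phi$.

\begin{remark}
\rm Slack in one round does not offset violation in another. In contrast to \cite{Liu}, the positive part is taken after summing over agents, because individual terms can be positive at a feasible profile.
\end{remark}

Two feedback models are considered.

\emph{Model D (delays and losses).} Agent $j$ of cluster $i$ learns $f_j^{i,t}$ and $g_j^{i,t}$, with their timestamp, at time $t+\tau_{ij,t}$. The delays $\tau_{ij,t}\in\{1,2,\dots\}\cup\{\infty\}$ are random, and their law does not depend on the games. The lower bounds need no independence or symmetry of the delays. The upper bound uses the following condition.

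\begin{assumption}\label{a4}
\rm\textbf{(Random reception)} There are a deadline $d\ge1$, a number $p\in(0,1]$ and $k\in\{1,2,\dots\}\cup\{\infty\}$ with the following properties. The sets $S_{i,t}=\{j:\tau_{ij,t}\le d\}$ are independent, and the law of each is invariant under permutations of $[n_i]$. Moreover, $\mathbb P(|S_{i,t}|\ge\min\{D,n_i\})\ge p^D$ for all positive integers $D\le k$.
\end{assumption}

Independent, identically distributed delays satisfy Assumption \ref{a4} with $k=\infty$ and $p=\mathbb P(\tau_{ij,t}\le d)$. If each round reaches $\min\{k,n_i\}$ uniformly chosen agents of cluster $i$, it holds with $p=1$.

\emph{Model N (noise).} At time $t+d$, every agent may query its functions of round $t$ at three points. A query at $y$ returns $f_j^{i,t}(y)$, $\partial_if_j^{i,t}(y)$, $g_j^{i,t}(y_i)$ and $\nabla g_j^{i,t}(y_i)$. Each returned number carries independent $\mathcal N(0,\varsigma^2)$ noise, with $\varsigma>0$ known.

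\section{Algorithm Development}\label{s3}

The algorithm compares candidate profiles in pairs. Each round casts a vote on one pair. If one of the two candidates is near the equilibrium and the other is not, the expected vote has the correct sign \emph{in that round}. Votes can therefore be added over time, however the functions fluctuate.

Fix an integer $L\ge2$ and set
\begin{gather*}
\gamma=2^{-L},\qquad B=NG,\qquad \varepsilon_L=4\gamma+2\sqrt{(4B/\xi+3)B\gamma/\sigma},\\
h=\lceil\log_9(4m+4)\rceil,\qquad \omega=2h(2m+1),\qquad D=\omega L .
\end{gather*}
Thus $\omega=\mathcal O(m\log 2m)$. Let $Y\subset\Omega$ be the grid of mesh $1/\lceil\sqrt N/\gamma\rceil$. Every point of $\Omega$ is within $\gamma$ of $Y$, and $|Y|\le(2^L\sqrt N+2)^N$.

For a pair $(y,y')$ with midpoint $w$, the report of agent $j$ in cluster $i$ is
\begin{equation}\label{report}
u_{ij,t}=\frac1{2B}\,col\Big(\partial_if_j^{i,t}(w)(y_i'-y_i),\ g_j^{i,t}(y_i')-4G\gamma\bm1,\ 4G\gamma\bm1-g_j^{i,t}(y_i)\Big).
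\end{equation}
Its $2m+1$ entries lie in $[-1/N,1/N]$. Averaging within clusters and summing over clusters gives
\begin{equation}\label{test}
u_t(y,y')=\frac1{2B}\,col\Big(F_t(w)^\top(y'-y),\ g^t(y')-4B\gamma\bm1,\ 4B\gamma\bm1-g^t(y)\Big).
\end{equation}
The agents cannot observe \eqref{test}, but they can estimate polynomials of it without bias. Define
\begin{align}
Q(z)&=\frac12\prod_{\ell=1}^L\Big(\frac{z+2^{-\ell}}{1+2^{-\ell}}\Big)^{2h},\label{Q}\\
A(u)&=\sum_{a=1}^{2m+1}\big(Q(u_a)-Q(-u_a)\big)\prod_{b\ne a}\big(Q(u_b)+Q(-u_b)\big).\label{A}
\end{align}
The vote $v_t$ is obtained from \eqref{A} by replacing each $Q(\pm u_a)$ with an estimate $\widehat Q_a^\pm$, as follows.

\emph{Votes in Model D.} If $|S_{i,t}|<\min\{D,n_i\}$ for some $i$, set $v_t=0$. Otherwise the agents use a common random seed. For each cluster $i$, they draw a uniform ordering of $[n_i]$ and a list of $D$ independent uniform indices from $[n_i]$. For each $l$, they replace every occurrence of the $l$th distinct value in the list with the $l$th member of $S_{i,t}$ in that ordering. Call the resulting list $J_{i,1},\dots,J_{i,D}$, and form the samples
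\[
u^{(r)}=\sum_{i=1}^Nu_{iJ_{i,r},t}\in[-1,1]^{2m+1},\qquad r\in[D].
\]
There are $2m+1$ coordinates $a$, and \eqref{Q} has $2hL$ linear factors. Assign a different sample to each of the $D$ combinations of a coordinate and a factor. The estimate $\widehat Q_a^\pm$ is the product $Q(\pm u_a)$ with $u_a$ replaced, in each factor, by entry $a$ of the assigned sample.

\emph{Votes in Model N.} The noisy reports of all agents give an estimate $\hat u$ of \eqref{test}. Its errors are independent Gaussians with known standard deviations $\varsigma_a\le\varsigma/(2G)$. Set $\widehat Q_a^\pm=\E_{Z'}Q(\pm(\hat u_a+\mathrm i\varsigma_aZ'))$, where $Z'$ is standard normal and $\mathrm i^2=-1$. This is a real polynomial in $\hat u_a$.

With $\lambda$ and $V$ as in Lemma \ref{l3} below, put
\begin{equation}\label{MW}
M=\Big\lceil\frac{4\cdot16^{DL}V^2|Y|}{\lambda^2\gamma}\Big\rceil,\qquad W=M\binom{|Y|}2 .
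\end{equation}

\begin{algorithm}
\caption{Distributed polynomial voting, for agent $j$ in cluster $i$}
\textbf{Initialize:} Split time into epochs of $W$ rounds. Orient each pair of distinct points of $Y$, and assign $M$ rounds of every epoch to it. Play $0$ up to round $W+d+\Delta$.

\textbf{for} epoch $b=1,2,\dots$ \textbf{do}
\begin{enumerate}
\item For each round $t$ of the epoch, compute \eqref{report} at time $t+d$ if the feedback is available. Relay reports for $\Delta$ steps and compute $v_t$.
\item For each oriented pair $(y,y')$, add its $M$ votes. Declare that $y$ beats $y'$ if the sum is positive, and that $y'$ beats $y$ if it is negative.
\item Let $y^b$ be the lexicographically first grid point that beats all grid points at distance at least $\varepsilon_L$ from it. Put $y^b=0$ if there is none.
\item Play $x_{ij,t}=y_i^b$ for $bW<t-d-\Delta\le(b+1)W$.
\end{enumerate}
\textbf{end for}
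\end{algorithm}

\begin{remark}
\rm All agents compute the same votes, so consensus is exact. In Model D, only the first $D$ reports of each cluster and round, in the common ordering, need to be relayed. The size of the grid is exponential in $N$. The algorithm is meant to establish the optimal rate, and no claim of practical efficiency is made.
\end{remark}

\section{Main Results}\label{s4}

The upper bound rests on three lemmas. The first turns the equilibrium property into a majority condition.

\begin{lemma}\label{l1}
\rm Let Assumptions \ref{a1} and \ref{a2} hold, and let $y,y'\in\Omega$ satisfy $\|y-y_t^*\|\le2\gamma$ and $\|y'-y\|\ge\varepsilon_L$. Then at least $m+1$ entries of $u_t(y,y')$ are at least $\gamma$, and at least $m+1$ entries of $u_t(y',y)$ are at most $-\gamma$.
\end{lemma}
\begin{proof} See Appendix A. \end{proof}

\begin{lemma}\label{l2}
\rm The polynomial $A$ is odd. If $u\in[-1,1]^{2m+1}$ has at least $m+1$ entries that are at least $\gamma$, then $A(u)\ge\frac12\,4^{-DL}$.
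\end{lemma}
\begin{proof} See Appendix B. \end{proof}

\begin{lemma}\label{l3}
\rm Let Assumption \ref{a1} hold. In Model D, let Assumption \ref{a4} hold with $k\ge D$. The votes are independent. If round $t$ is assigned to $(y,y')$, then $\E v_t=\lambda_tA(u_t(y,y'))$ with $\lambda_t\ge\lambda$, and $\E v_t^2\le V^2$. In Model D one can take $\lambda=p^{ND}$ and $V=2m+1$. In Model N one can take $\lambda=1$ and $V=(2m+1)(CL)^{D/2}$, where $C$ depends only on $m$ and $\varsigma/G$.
\end{lemma}
\begin{proof} See Appendix C. \end{proof}

\begin{theorem}\label{t1}
\rm In Model D, let Assumptions \ref{a1}--\ref{a4} hold and put $H'=\max\{1,H/(d+\Delta)\}$. For a suitable $L$, Algorithm 1 satisfies
\[
\max\{\E\mathcal R(T),\E\,\mathcal{CV}(T)\}\le CT\exp\Big(-c\min\Big\{\frac k\omega,\sqrt{\frac{\log H'}{\omega}}\Big\}\Big)
\]
on every game sequence of path length at most $\Phi$. The same bound holds for $\E\sum_t\|y_t-y_t^*\|$, where $y_t$ is the profile played. Here $c$ depends only on $N,p$, and $C$ only on $N,G,\sigma,\xi$.
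\end{theorem}
\begin{proof} See Appendix D. \end{proof}

\begin{remark}
\rm Suppose each delay independently equals $1$ or $\lceil T/2\rceil$ with equal probability. The expected total delay is quadratic and the expected backlog is linear in $T$, which is the regime left open in \cite{Liu}. Theorem \ref{t1} gives sublinear regret and violation whenever $\Phi=o(T)$.
\end{remark}

For the lower bounds, assume from now on that
\begin{equation}\label{range}
N\ge3,\qquad m\ge2,\qquad G\ge2,\qquad\sigma\le1/17,\qquad\xi\le1 .
\end{equation}
Fix $\varepsilon\in(0,1]$. Give all members of cluster $i$ the same time-invariant cost $f^i$, where
\begin{equation}\label{hard}
f^1=\tfrac12(y_1-y_3)^2+\tfrac1{16}(y_1-\varepsilon)^2,\quad
f^2=\tfrac12(y_2+1)^2,\quad
f^3=\tfrac12(y_3-y_1)^2,
\end{equation}
and $f^i=\frac12y_i^2$ for $i>3$. The constraint functions are $\zeta_jx$ with $\zeta_j\in[-1,1]^m$ in cluster $1$, $-x\bm1$ in cluster $2$, and zero elsewhere. Only the slopes $\zeta_j$ will vary with time. With $\bar\zeta=n_1^{-1}\sum_j\zeta_j$, the coupled constraint reads $\bar\zeta y_1\le y_2\bm1$.

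\begin{lemma}\label{l4}
\rm These games satisfy Assumptions \ref{a1} and \ref{a2}. The vGNE is $y^*=(\theta\varepsilon,0,\theta\varepsilon,0,\dots,0)$, with $\theta=1$ if $\bar\zeta\le0$ and $\theta=0$ if $\max\bar\zeta\ge\varepsilon$. In both cases, the regret of a round is at least
\begin{equation}\label{reg}
\frac1{2n_1}\sum_{j=1}^{n_1}(x_{1j,t}-\theta\varepsilon)^2-\frac{(1-\theta)\varepsilon^2}{16}.
\end{equation}
\end{lemma}
\begin{proof} See Appendix E. \end{proof}

The learner must therefore decide whether $\bar\zeta$ lies in an intersection of $m$ halfspaces. Moments of low order cannot decide this.

\begin{lemma}\label{l5}
\rm Let $\Lambda>0$ and $\delta=e^{-210\Lambda}/(4m^3)$. There are finitely supported laws $P_0,P_1$ on $[-1,1]^m$ with the same moments of total degree at most $m\Lambda$, such that $\max z\ge\delta$ almost surely under $P_0$ and $z\le0$ almost surely under $P_1$.
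\end{lemma}
\begin{proof} See Appendix F. \end{proof}

The next lemma distributes $z$ among agents so that incomplete feedback reveals little beyond these moments.

\begin{lemma}\label{l6}
\rm Let $z\sim P_\theta$ as in Lemma \ref{l5}, where $\theta\in\{0,1\}$.
\begin{enumerate}
\item[(a)] Let $\Lambda=k/m$ and $\nu=m(2k+1)$, with $k$ a positive integer. Then $z/2$ can be written as a sum of $\nu$ random shares in $[-1,1]^m$, any $k$ of which have a joint law that does not depend on $\theta$.
\item[(b)] Let $\nu\ge1$ and $\rho=e^{-\Lambda}/(2em\nu)$. Then $\rho z$ can be written as a sum of $\nu$ random shares in $[-1,1]^m$ such that, for any $\nu-1$ of them, the joint laws under $\theta=0$ and $\theta=1$ have TV at most $e^{-m\Lambda^2}$.
\item[(c)] Let $\varsigma'>0$ and $\rho=e^{-\Lambda}\min\{1,\varsigma'/(e\sqrt m)\}$. The two laws of $\rho z+\mathcal N(0,\varsigma'^2I_m)$ have TV at most $e^{-m\Lambda^2}$.
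\end{enumerate}
\end{lemma}
\begin{proof} See Appendix G. \end{proof}

\begin{theorem}\label{t2}
\rm Consider Model D under \eqref{range}. For every algorithm, possibly randomized and centralized, there is a sequence of games of the form \eqref{hard}, with path length at most $\Phi$, for which the applicable bound below holds. The constant $c$ is absolute.
\begin{enumerate}
\item[(a)] If each round reaches at most $k\ge1$ agents of cluster $1$ by time $T$, and $n_1\ge m(2k+1)$, then
\[
\E\mathcal R(T)\ge\frac{cT}{m^8k^4}\exp\Big(-422\min\Big\{\frac km,\sqrt{\frac{\log(12H)}m}\Big\}\Big).
\]
\item[(b)] If each round reaches all agents of cluster $1$ by time $T$ with probability at most $1/(12H)$, then
\[
\E\mathcal R(T)\ge\frac{cT}{m^8n_1^4}\exp\Big(-422\sqrt{\frac{\log(12H)}m}\Big).
\]
\end{enumerate}
\end{theorem}
\begin{proof} See Appendix H. \end{proof}

\begin{corollary}\label{c1}
\rm Let \eqref{range} and Assumption \ref{a3} hold, and let $H\ge(1+\Delta)^2$. The constants below do not depend on $T$, $\Phi$, $k$ or the cluster sizes.
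\begin{enumerate}
\item[(a)] Suppose each round reaches $\min\{k,n_i\}$ uniformly chosen agents of cluster $i$ with unit delay, independently over rounds and clusters, and is lost for the others. If $n_1\ge m(2k+1)$, then
\[
ck^{-4}\,Te^{-C\min\{k,\sqrt{\log H}\}}\le\mathcal M\le CTe^{-c\min\{k,\sqrt{\log H}\}} .
\]
\item[(b)] Suppose each delay independently equals $1$ with probability $p\in(0,1)$ and is infinite otherwise. If $H\le p^{-n_1}/12$, then
\[
cn_1^{-4}\,Te^{-C\sqrt{\log H}}\le\mathcal M\le CTe^{-c\sqrt{\log H}} .
\]
\end{enumerate}
\end{corollary}
\begin{proof}
Apply Theorems \ref{t1} and \ref{t2} with $d=1$, noting that $H'\ge\sqrt H$.
\end{proof}

\begin{remark}
\rm The factors $k^{-4}$ and $n_1^{-4}$ can be absorbed in the exponent when $k$, respectively $n_1$, is at most $e^{\sqrt{\log H}}$. In the model of part (b), take $\Phi=0$ and $T=\lfloor p^{-n_1}/12\rfloor$ in Theorem \ref{t2}(b). Any guarantee $\E\mathcal R(T)\le KT^a$ with $a<1$, valid for all $T$, must then have $K\ge p^{-(1-a-o(1))n_1}$. So an arbitrarily small fixed loss probability excludes polynomial rates with constants polynomial in the network size, even if the equilibrium never moves.
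\end{remark}

\begin{remark}
\rm Consider the model of part (a) and a small target $\eta$ for $\mathcal M/T$. By Theorem \ref{t1}, it suffices that $k\ge C\omega\log(1/\eta)$ and $\log H'\ge C\omega\log^2(1/\eta)$. By Theorem \ref{t2}(a), as long as $mk\le\eta^{-1/16}$, it is necessary that $k\ge cm\log(1/\eta)$ and $\log H\ge cm\log^2(1/\eta)$. The two sides differ by the factor $\omega/m=\mathcal O(\log m)$.
\end{remark}

With noise, no relation between the horizon and the network size is needed.

\begin{theorem}\label{t3}
\rm Consider Model N under \eqref{range} and Assumption \ref{a3}. Fix the network, the cluster sizes and $m,G,\sigma,\xi,d,\varsigma$. There are $c,C>0$ such that, for all $T$ and all $0\le\Phi\le T-1$,
\[
cTe^{-C\sqrt{\log H}}\le\mathcal M\le CTe^{-c\sqrt{\log H}} .
\]
Algorithm 1 attains the upper bound, and the lower bound holds for regret alone.
\end{theorem}
\begin{proof} See Appendix I. \end{proof}

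\section{An Illustrative Example}\label{s5}

The simplest instance of the obstruction can be computed by hand. Take \eqref{hard} with $N=3$, $(n_1,n_2,n_3)=(2,1,1)$, $m=2$ and $\varepsilon=1$. Let $s_t\in\{-1,1\}$, and give the first agent of cluster $1$ the slope $s_t\,col(1,-1)$. The second agent has the same slope in environment $0$ and the opposite slope in environment $1$. By Lemma \ref{l4}, the equilibrium is always $(0,0,0)$ in environment $0$ and always $(1,0,1)$ in environment $1$. If the decisions have the same law in both environments, averaging \eqref{reg} shows that one of them has
\begin{equation}\label{ex}
\E\mathcal R(T)\ge\Big(\frac18-\frac1{32}\Big)T=\frac{3T}{32}.
\end{equation}

First, let the $s_t$ be independent fair signs, and let each round reach just one of the two agents. The observations have the same law in both environments, so \eqref{ex} holds for every algorithm. Yet the product of the two agents' first slope entries, in any single round, identifies the environment. Lemmas \ref{l5} and \ref{l6} raise the order of the needed correlation from two to about $m\log(1/\varepsilon)$.

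Second, let $s_t=(-1)^t$, and let all delays equal $2$ in odd rounds and $1$ in even rounds. Each agent receives batches of two rounds, and the unordered batch is the same in both environments. Hence \eqref{ex} holds for any method that uses only sums over an agent's batch, which includes the algorithm of \cite{Liu}. Let the agent of cluster $3$ read $y_1$ as the mean of the two decisions of cluster $1$. The pseudo-gradient in all four decisions is then the gradient of a strongly convex quadratic, and the instance meets the assumptions of \cite{Liu} with zero path length. Consequently, the sublinear regret bound of \cite[Theorem 1]{Liu} cannot hold as stated. No result above uses that theorem.

\section{Conclusion}\label{s6}

With time-varying coupled constraints, a slowly moving vGNE can be learned from lost or noisy feedback, and the optimal average regret is $\exp(-\Theta(\sqrt{\log H}))$ in the regimes described above. If only $k$ agents of a large cluster observe each round, the average regret cannot fall below $e^{-\Theta(k)}$. The constants in the exponents are large and have not been optimized, so the results are asymptotic in nature. It remains open to remove the factor $\log m$, to settle the case of one or two clusters, and to attain the rate with computation polynomial in $N$.

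\appendix
\subsection{Proof of Lemma \ref{l1}}
Omit the index $t$. Since $g(y^*)\le0$, Assumption \ref{a1} gives $g(y)\le2B\gamma\bm1$. So the last $m$ entries of \eqref{test} are at least $\gamma$. If one of the middle $m$ entries is at least $\gamma$, the first claim follows.

Otherwise $g(y')\le6B\gamma\bm1$, and convexity gives $g(w)\le v\bm1$ with $v=4B\gamma$. The point $(\xi w+v\hat y)/(\xi+v)$ is then feasible. Inserting it in the variational inequality and using $|F(y^*)^\top(\hat y-y^*)|\le B$ yields $F(y^*)^\top(w-y^*)\ge-4B^2\gamma/\xi$. By strong monotonicity, the first entry of \eqref{test} satisfies
\[
\frac{F(w)^\top(w-y)}B\ge\frac{F(w)^\top(w-y^*)}B-2\gamma\ge\frac\sigma B\|w-y^*\|^2-\frac{4B\gamma}\xi-2\gamma .
\]
Since $\|w-y^*\|\ge\varepsilon_L/2-2\gamma$, this is at least $\gamma$. The second claim holds because $u(y',y)$ is a permutation of $-u(y,y')$. \qed

\subsection{Proof of Lemma \ref{l2}}
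Oddness is immediate from \eqref{A}. The polynomial $Q$ is nonnegative on $\mathbb R$ and has nonnegative coefficients. Therefore
\[
Q(z)+Q(-z)\ge2Q(0)=\prod_{\ell=1}^L(1+2^\ell)^{-2h}\ge4^{-2hL^2}.
\]
Let $s(z)=(Q(z)-Q(-z))/(Q(z)+Q(-z))\in[-1,1]$. For $z\in[\gamma,1]$, every ratio $|2^{-\ell}-z|/(2^{-\ell}+z)$ is at most $1$. For an $\ell\in[L]$ with $2^{-\ell}\le z\le2^{1-\ell}$, the ratio is at most $1/3$. Hence $Q(-z)\le9^{-h}Q(z)$ and $s(z)\ge1-2\cdot9^{-h}$. It follows that
\[
\sum_as(u_a)\ge(m+1)(1-2\cdot9^{-h})-m\ge\tfrac12 .
\]
Finally, $A(u)$ is this sum multiplied by $\prod_a(Q(u_a)+Q(-u_a))\ge4^{-DL}$. \qed

\subsection{Proof of Lemma \ref{l3}}
The games and the schedule of pairs are fixed in advance, so votes of different rounds depend on independent random variables. Write $u=u_t(y,y')$.

In Model D, condition on the event that $|S_{i,t}|\ge\min\{D,n_i\}$ for all $i$. Its probability $\lambda_t$ is at least $p^{ND}$. By permutation invariance, the first $\min\{D,n_i\}$ members of $S_{i,t}$ form a uniform tuple of distinct agents. The list $(J_{i,r})_r$ thus has the coincidence pattern of independent uniform indices, and uniform labels given that pattern. So its entries are independent and uniform, and the lists of different clusters are independent.

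The samples $u^{(r)}$ are therefore independent with mean $u$. Hence the pairs $(\widehat Q_a^+,\widehat Q_a^-)$ are independent over $a$, with means $Q(\pm u_a)$, and the conditional mean of $v_t$ is $A(u)$. Since $|\widehat Q_a^\pm|\le1/2$, one has $|v_t|\le2m+1$.

In Model N, write $\hat u_a=u_a+\varsigma_aZ$. The law of $Z+\mathrm iZ'$ is rotation invariant, so its positive integer powers have mean zero. Thus $\E\widehat Q_a^\pm=Q(\pm u_a)$. Jensen's inequality and the Gaussian moment bound give
\[
\E(\widehat Q_a^\pm)^2\le\tfrac14\,\E\big(1+\varsigma_a|Z+\mathrm iZ'|\big)^{4hL}\le\tfrac14(CL)^{2hL}.
\]
Independence over $a$ and the triangle inequality in mean square give both claims. \qed

\subsection{Proof of Theorem \ref{t1}}
Let $L\ge2$ with $\omega L\le k$, and put $\Gamma=2W+d+\Delta$. Call round $t$ \emph{calm} if $t>\Gamma$ and $\sum_{s=t-\Gamma}^{t-1}\|y_{s+1}^*-y_s^*\|\le\gamma$. Each increment occurs in at most $\Gamma$ such sums, so at most $\Gamma(1+\Phi/\gamma)$ rounds are not calm.

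Let $t$ be calm, and let $y^\circ\in Y$ be within $\gamma$ of $y_t^*$. The epoch that determines $y_t$ lies in $[t-\Gamma,t]$. Hence $y^\circ$ is within $2\gamma$ of every equilibrium of that epoch.

Fix $y'\in Y$ with $\|y'-y^\circ\|\ge\varepsilon_L$, and count the votes on this pair with the sign that favors $y^\circ$. By Lemmas \ref{l1}--\ref{l3}, they are independent, with means at least $\lambda4^{-DL}/2$ and variances at most $V^2$. By Chebyshev's inequality and \eqref{MW}, $y^\circ$ fails to beat $y'$ with probability at most $\gamma/|Y|$. So with probability at least $1-\gamma$, it beats every such $y'$. On that event, step 3 finds a point. This point is within $\varepsilon_L$ of $y^\circ$, since two points cannot beat each other. Consequently,
\[
\E\sum_t\|y_t-y_t^*\|\le(\varepsilon_L+\gamma+\sqrt N\gamma)T+\sqrt N\,\Gamma(1+\Phi)/\gamma .
\]
By \eqref{MW}, Lemma \ref{l3} and $2m+1\le D$, one has $3W/\gamma\le e^{C_1DL}$ for some $C_1\ge1$ depending only on $N$ and $p$. Since $\Gamma\le3W(d+\Delta)$,
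\begin{equation}\label{track}
\E\sum_t\|y_t-y_t^*\|\le CT\Big(2^{-L/2}+\frac{d+\Delta}H\,e^{C_1\omega L^2}\Big).
\end{equation}
Choose $L=\lfloor\min\{k/\omega,\sqrt{\log H'/(2C_1\omega)}\}\rfloor$. If $L\ge2$, the second term in parentheses is at most $e^{-C_1\omega L^2}\le2^{-L/2}$, which proves the tracking bound. If this value of $L$ is below $2$, the trivial bound $\sqrt NT$, valid for any play, suffices. By Assumption \ref{a1}, the regret and the violation of round $t$ are each at most $B\|y_t-y_t^*\|$. \qed

\subsection{Proof of Lemma \ref{l4}}
Assumption \ref{a1} holds with $G=2$. The profile $(0,1,0,\dots,0)$ has slack $1$. The Jacobian of $F$ is the identity except for the block $\left(\begin{smallmatrix}9/8&-1\\-1&1\end{smallmatrix}\right)$ in coordinates $1$ and $3$. The least eigenvalue of this block is at least its determinant divided by its trace, namely $1/17$.

If $\bar\zeta\le0$, the point $y^*=(\varepsilon,0,\varepsilon,0,\dots,0)$ is feasible, and $F(y^*)^\top(y-y^*)=y_2\ge0$. If $\max\bar\zeta\ge\varepsilon$, every feasible $y$ has $y_2\ge\varepsilon y_1$. Then the origin is feasible and $F(0)^\top y=y_2-\varepsilon y_1/8\ge0$.

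An agent of cluster $1$ that plays $x$ has regret $\frac12(x-\theta\varepsilon)^2+\frac1{16}((x-\varepsilon)^2-(1-\theta)\varepsilon^2)$. Every other agent has nonnegative regret for all decisions in $[0,1]$. This gives \eqref{reg}. \qed

\subsection{Proof of Lemma \ref{l5}}
Let $K_0=\{z\in[-1,1]^m:\max z\ge\delta\}$ and $K_1=[-1,0]^m$. Map $z$ to the vector of its monomials of degree at most $m\Lambda$. The convex hulls of the images of $K_0$ and $K_1$ are compact. If they meet, a common point provides $P_0$ and $P_1$. Otherwise, strict separation gives a polynomial $\Pi$ of degree at most $m\Lambda$ that is positive on $K_0$ and negative on $K_1$. It will be shown that this is impossible.

Put $r=\lfloor m/2\rfloor$, so that $2r\le m\le3r$. For $\kappa\in[r]$, let $\varphi_\kappa(s)=(s-\kappa)(\kappa+\frac12-s)/r^2$. Define
\[
P(s,s')=\Pi\big(\varphi_1(s),\dots,\varphi_r(s),\varphi_1(s'),\dots,\varphi_r(s')\big),
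\]
with a last argument $0$ if $m$ is odd. Its degree is at most $2m\Lambda$.

Draw $\kappa$ uniformly from $[r]$. Independently draw $\varrho\in[e^{-210\Lambda}/(8r),1/(8r)]$ with density $1/(210\Lambda\varrho)$, and put $s_\pm=\kappa\pm\varrho$. Let $(s'_+,s'_-)$ be an independent copy of $(s_+,s_-)$. All values $\varphi_l(s_\pm)$ lie in $[-1,1]$, all $\varphi_l(s_-)$ are nonpositive, and $\varphi_\kappa(s_+)\ge\varrho/(4r^2)\ge\delta$. Hence the four numbers
\[
p_1=P(s_+,s'_+),\quad p_2=P(s_+,s'_-),\quad p_3=P(s_-,s'_+),\quad p_4=-P(s_-,s'_-)
\]
are positive.

Next, every nonzero univariate polynomial $q$ of degree at most $2m\Lambda$ satisfies
\begin{equation}\label{newman}
\E\Big|\log\Big|\frac{q(s_+)}{q(s_-)}\Big|\Big|\le\frac6{35}.
\end{equation}
To see this, fix a complex root $\eta$ of $q$ and put $a_\kappa=|\kappa-\eta|$. Then
\[
\Big|\log\Big|\frac{\kappa+\varrho-\eta}{\kappa-\varrho-\eta}\Big|\Big|\le\log\frac{a_\kappa+\varrho}{|a_\kappa-\varrho|}.
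\]
The integral of the right side against $d\varrho/\varrho$ over $(0,\infty)$ is at most $2\int_0^1\log\frac{1+x}{1-x}\frac{dx}x=\pi^2/2$. At most one $\kappa$ has $a_\kappa<1/2$. For every other $\kappa$, the right side is at most $8\varrho$ on $(0,1/(8r)]$, and its integral there is at most $1/r$. The sum over $\kappa$ of the integrals over $(0,1/(8r)]$ is thus at most $\pi^2/2+1<6$. Summing over the roots bounds the left side of \eqref{newman} by $12m\Lambda/(210\Lambda r)\le6/35$.

Apply \eqref{newman} to $P(\cdot,s'_+)$, to $P(\cdot,s'_-)$ and to their sum, conditionally on $s'_\pm$. Apply it also to $P(s_+,\cdot)$, conditionally on $s_\pm$. These polynomials are nonzero because $p_1,p_2>0$. With
\[
X=\Big|\log\frac{p_1}{p_3}\Big|+\Big|\log\frac{p_2}{p_4}\Big|+\Big|\log\frac{p_1}{p_2}\Big|,\qquad
X'=\Big|\log\frac{p_1+p_2}{|p_3-p_4|}\Big|,
\]
one obtains $\E(X+X')\le24/35<\log2$. On the other hand, any two of $p_1,\dots,p_4$ are within a factor $e^X$ of each other. Therefore
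\[
\frac{p_1+p_2}{|p_3-p_4|}\ge\frac{2\min\{p_1,p_2\}}{\max\{p_3,p_4\}}\ge2e^{-X}.
\]
So $X+X'\ge\log2$ always, which is a contradiction. \qed

\subsection{Proof of Lemma \ref{l6}}
\emph{Part (a).} First share a scalar $s\in[-\frac12,\frac12]$ among $n=2k+1$ holders. Draw $U_1,\dots,U_{n-1}$ independently and uniformly from $[0,1)$. Let $U_n\in[0,1)$ be such that $\chi=\sum_lU_l-s$ is an integer. Then $\chi\in\{0,\dots,n\}$, and any $2k$ of the $U_l$ are independent and uniform, whatever $s$ is. Given $U$, draw $Z$ uniformly from the vectors in $\{0,1\}^n$ with $\chi$ ones. The shares $U_l-Z_l$ lie in $[-1,1]$ and sum to $s$.

Let $I\subset[n]$ have size $a\le k$, and let $\beta\in\{0,1\}^I$ have $b$ ones. In terms of falling factorials,
\[
\mathbb P(Z_I=\beta\mid U)=\frac{(\chi)_b\,(n-\chi)_{a-b}}{(n)_a}\triangleq q_\beta(\chi),
\]
a polynomial of degree $a$. For a bounded measurable test function $\phi$,
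\[
\E\phi(U_I-Z_I)=\sum_\beta\E\Big[\phi(U_I-\beta)\,q_\beta\Big(\sum_lU_l-s\Big)\Big].
\]
Expand $q_\beta$ into monomials. Each term is a power of $s$, of order at most $a$, times a function of at most $2a\le2k$ of the $U_l$. The mean of that function does not depend on $s$. So the expectation is a polynomial in $s$ of degree at most $a$.

Now share each coordinate $z_\kappa/2$ independently among its own $2k+1$ holders, and regard these shares as multiples of the $\kappa$th unit vector. For any $k$ holders, the conditional mean given $z$ of a product of test functions is a polynomial in $z$ of total degree at most $k=m\Lambda$. It has the same mean under $P_0$ and $P_1$. Such products determine the joint law, which proves (a).

\emph{A smoothing estimate.} Put $q=\lfloor m\Lambda\rfloor+1$. Let $X$ be independent of $z$, with a density $\psi$ whose derivatives up to order $q$ are integrable. Suppose that its directional derivatives obey $\|\partial_z^q\psi\|_{L^1}\le(\alpha q)^q$ for all $z\in[-1,1]^m$. Expand $\psi(\cdot-\rho z)$ in $z$ to order $q-1$. The Taylor polynomial has the same mean under $P_0$ and $P_1$. The remainder has $L^1$ norm at most $(\rho\alpha q)^q/q!\le(e\rho\alpha)^q$. Hence, if $e\rho\alpha\le e^{-\Lambda}$, the two laws of $\rho z+X$ satisfy
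\begin{equation}\label{tv}
\mathrm{TV}\le e^{-\Lambda q}\le e^{-m\Lambda^2}.
\end{equation}

\emph{Part (b).} Let $X$ have independent coordinates, each a sum of $q+1$ independent uniform variables on $[-w,w]$, where $w=1/(2q\nu)$. Then $X$ is symmetric and $\|X\|_\infty\le1/\nu$. Differentiating one uniform factor of the convolution gives a signed measure of norm $1/w$. So each partial derivative of $\psi$ of order $q$ has $L^1$ norm at most $w^{-q}$. This gives $\|\partial_z^q\psi\|_{L^1}\le(m/w)^q$, and one can take $\alpha=2m\nu$.

Let shares $2,\dots,\nu$ be independent copies $X_2,\dots,X_\nu$ of $X$, and let share $1$ be $\rho z-\sum_{l\ge2}X_l$. Since $\rho\le1/\nu$, all shares lie in $[-1,1]^m$. If share $1$ is missing, the others are independent of $z$. If share $l\ge2$ is missing, the others are a function of $\rho z-X_l$ and of independent variables whose law does not involve $\theta$. So \eqref{tv} applies.

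\emph{Part (c).} The Hermite polynomial of degree $q$ has Gaussian second moment $q!$. For $X\sim\mathcal N(0,\varsigma'^2I_m)$, this gives $\|\partial_z^q\psi\|_{L^1}\le(\|z\|/\varsigma')^q\sqrt{q!}$. Hence \eqref{tv} applies with $\alpha=\sqrt m/\varsigma'$. \qed

\subsection{Proof of Theorem \ref{t2}}
\emph{Reduction to testing.} Let $\varepsilon\le1/2$. Suppose there are two laws for the slopes $(\zeta_j)_j$, with $\max\bar\zeta\ge\varepsilon$ under law $0$ and $\bar\zeta\le0$ under law $1$. Suppose also that, in each round, the TV between the two laws of the delivered feedback, given the delays, has expectation at most $1/(6H)$. It is claimed that some admissible game sequence has
\begin{equation}\label{red}
\E\mathcal R(T)\ge\varepsilon^2T/32 .
\end{equation}
Split $[T]$ into $\lfloor1+\Phi\rfloor$ consecutive blocks, each of length at most $2H+1\le3H$. Give each block an independent fair bit $\theta$. In every round of the block, draw the slopes afresh from law $\theta$, independently of the delays. By Lemma \ref{l4}, the equilibrium moves only between blocks, each time by at most $\sqrt2\varepsilon\le1$. So the path length is at most $\Phi$.

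Reveal to the algorithm, in advance, all delays and all feedback delivered by time $T$. Fix a block, and let $\mu_0,\mu_1$ be the laws of this information and of the algorithm's randomness, given the bit of that block. Given the delays and the bits, rounds are independent. Hence $\mathrm{TV}(\mu_0,\mu_1)\le3H/(6H)=1/2$. Since $x^2+(x-\varepsilon)^2\ge\varepsilon^2/2$, every decision $x$ in the block satisfies
\[
\E(x-\theta\varepsilon)^2\ge\frac{\varepsilon^2}4\big(1-\mathrm{TV}(\mu_0,\mu_1)\big)\ge\frac{\varepsilon^2}8 .
\]
By \eqref{reg}, each round has expected regret at least $\varepsilon^2/16-\varepsilon^2/32$. Some realization of the games therefore satisfies \eqref{red}.

\emph{Choice of the laws.} Given $\nu\le n_1$ shares, form $\nu$ disjoint groups of $\lfloor n_1/\nu\rfloor$ agents in cluster $1$. Use share $l$ as the slope of every agent in group $l$, and give the remaining agents slope zero. Then $\bar\zeta$ is the sum of the shares multiplied by $\lfloor n_1/\nu\rfloor/n_1\ge1/(2\nu)$.

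Under (a), a round reveals at most $k$ shares. Lemma \ref{l6}(a) gives TV zero with
\begin{equation}\label{e1}
\varepsilon=\frac{\delta}{4\nu}=\frac{e^{-210k/m}}{16m^4(2k+1)} .
\end{equation}
Alternatively, use Lemma \ref{l6}(b) with $\Lambda=\sqrt{\log(12H)/m}$. Every round in which some group receives nothing then has TV at most $1/(12H)$, and one can take
\begin{equation}\label{e2}
\varepsilon=\frac{\rho\delta}{2\nu}=\frac{e^{-211\Lambda}}{16e\,m^4\nu^2}.
\end{equation}
Under (a), choose $\nu=k+1$, so that some group always receives nothing. Inserting the larger of \eqref{e1} and \eqref{e2} in \eqref{red} proves (a). Under (b), choose $\nu=n_1$. All groups receive a given round with probability at most $1/(12H)$, so the expected TV is at most $1/(6H)$. Then \eqref{e2} and \eqref{red} prove (b). \qed

\subsection{Proof of Theorem \ref{t3}}
By Lemma \ref{l3}, $\log(V/\lambda)=\mathcal O(DL)$ in Model N as well. The proof of \eqref{track} therefore applies, with $C_1$ depending on the fixed parameters and with no restriction $D\le k$. The same choice of $L$, with $k=\infty$, gives the upper bound, since $d+\Delta$ is fixed.

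For the lower bound, let $\Lambda=\sqrt{\log(12H)/m}$ and $\varsigma'=\varsigma/\sqrt{6n_1}$. Give every agent of cluster $1$ the same slope $\zeta=\rho z$, with $\rho$ and $z$ as in Lemma \ref{l6}(c). In one round, the answers that depend on $\zeta$ are at most $6n_1$ vectors of the form $x\zeta+\mathcal N(0,\varsigma^2I_m)$, with $x\in[0,1]$. Each can be simulated from a fresh copy of $\zeta+\mathcal N(0,\varsigma^2I_m)$ by multiplying by $x$ and adding independent noise of variance $(1-x^2)\varsigma^2$. This remains true if $x$ is chosen adaptively.

Give the algorithm these $6n_1$ copies for every round. Their mean is a sufficient statistic for $\zeta$ and has noise variance $\varsigma'^2$. By Lemma \ref{l6}(c), each round has TV at most $1/(12H)$. The proof of \eqref{red} now applies with $\varepsilon=\rho\delta\ge ce^{-211\Lambda}$, and gives $\E\mathcal R(T)\ge cTe^{-422\Lambda}$. \qed

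\end{document}
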